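# On the worst-case residual of the randomized multiple row-action method for linear feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The randomized multiple row-action (RMR) method of Song, Bao, Xing and Li converges linearly at a rate governed by the Hoffman constant. We determine how much can be guaranteed for the residual of its last iterate without that constant. Assume that the blocks have full row rank, and let $\kappa$ be the ratio of the two block constants in the original analysis. For a fixed stepsize, every large $\kappa$ and every sufficiently large $l$, we construct a consistent system, depending on $l$, whose normalized squared residual after $l$ steps is at least $l^{-O(1/\sqrt\kappa)}$ with high probability. We also prove an upper bound in expectation whose exponent has the same order in $\kappa$. For constant steps and exact block projections, the known exponents do not depend on $\kappa$. The loss is therefore caused by the adaptive step of the RMR method.

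**Keywords:** linear feasibility; multiple row-action method; adaptive stepsize; last iterate; lower bound

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that the system
$$Ax\le b \tag{1.1}$$
has a nonempty solution set $S$. Throughout, the rows are partitioned into blocks $A_i=A_{U_i,:}$, $i=1,\dots,s$, each of full row rank.

Strohmer and Vershynin [1] proved a linear rate for the randomized Kaczmarz method, and Leventhal and Lewis [2] carried it over to (1.1). Song, Bao, Xing and Li [3] introduced the RMR method, which treats one random block at a time. It avoids pseudoinverses by using a step of Polyak's type [4], computed from the residual of the block. Their analysis involves
$$\beta_{\max}=\max_i\frac{\sigma_{\max}^2(A_i)}{\|A_i\|_F^2},\qquad \beta_{\min}=\min_i\frac{\sigma_{\min}^2(A_i)}{\|A_i\|_F^2}.$$
We put $B=\beta_{\max}\|A\|_F^2$ and $\kappa=\beta_{\max}/\beta_{\min}$. For a stepsize $0<\alpha<2$, Theorem 1 of [3] contracts the mean squared distance to $S$ by $1-\alpha(2-\alpha)/(L^2B)$ per step, where $L$ is the Hoffman constant.

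The constant $L$ can be arbitrarily large even when $\kappa=1$. The experiments in [3] measure the residual rather than the distance, and for the residual one can hope to remove $L$. We therefore study
$$\operatorname{Res}_l=\frac{\|(Ax^l-b)^+\|^2}{B\,d(x^0,S)^2},\qquad x^0\notin S.$$

Bounds of this kind are known for stochastic gradient descent with a constant step, which includes exact block projections. Attia, Schliserman, Sherman and Koren [5] obtained the rate $l^{-(1-\alpha/2)}$. Dereziński and Dong [6] obtained $l^{-3/4}$ for linear equations with $\alpha=1$. Schliserman and Koren [7] then gave near-optimal rates, with applications to random projections and block Kaczmarz. None of these exponents depends on the conditioning of the blocks. These results do not cover the RMR method, whose step depends on the iterate.

We show that the RMR method behaves differently. The main result is Theorem 2. There is an absolute constant $C$ such that, for $\kappa\ge C\alpha^{-10}$ and $l\ge l_0(\alpha,\kappa)$, some system with unit rows satisfies
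$$\operatorname{Res}_l\ge l^{-C\alpha^{-5}/\sqrt\kappa}\quad\text{with probability at least }1-1/l. \tag{1.2}$$
The system depends on $l$, and its dimension and block size are very large. Theorem 1 shows that the order $\kappa^{-1/2}$ is correct, since every system satisfies
$$\mathbb E[\operatorname{Res}_l]\le\frac{32}{\alpha(2-\alpha)}\,l^{-\theta},\qquad \theta=\frac{2(2-\alpha)\sqrt\kappa}{(1+\sqrt\kappa)^2}. \tag{1.3}$$
We know of no published lower bound of the form (1.2).

The proof of (1.3) uses the moving reference points of Zamani and Glineur [8], as does [5]. The example behind (1.2) turns a vector through many small angles with little loss of norm, a device familiar from counterexamples on products of projections [9, 10]. In our setting the order of the blocks is random and cannot be chosen. The main task is to make the adaptive step itself switch the constraints on and off at prescribed times.

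Section 2 collects notation and two known results. Section 3 recalls the method and proves (1.3). Section 4 constructs the example, and Section 5 concludes.

## 2. Preliminaries and notations

We write $[s]=\{1,\dots,s\}$, $\|\cdot\|$ for the Euclidean norm, and $u^+$ for the componentwise positive part. The projection onto $S$ is $P_S$, and $d(x,S)=\|x-P_S(x)\|$. Expectation conditional on the first $k$ steps is $\mathbb E_k$. Vectors are identified with the linear forms they define. The residual of block $i$ is $r_i(x)=(A_ix-b_{U_i})^+$, and $\|r_i(x)\|$ is convex in $x$.

**Lemma 1** ([5], Theorem 1). *Let random convex functions $f_i$ have 1-Lipschitz gradients and a common minimizer $x^*$, and let $F=\mathbb E f_i$. After $l\ge1$ steps of stochastic gradient descent with independent samples and constant step $0<\alpha<2$,*
$$\mathbb E[F(x^l)]-F(x^*)\le\frac{3\|x^0-x^*\|^2}{\alpha(2-\alpha)\,l^{1-\alpha/2}}.$$

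Lemma 1 is used only for comparison.

**Lemma 2** (Chernoff). *A binomial random variable with mean $\lambda\ge1$ deviates from $\lambda$ by more than $\lambda^{2/3}$ with probability at most $2\exp(-\lambda^{1/3}/3)$.*

## 3. The randomized multiple row-action method and residual analysis

> **Algorithm 1: The RMR method [3]**
>
> **Input** the partition, $x^0$, $0<\alpha<2$ and $l$.
>
> **For** $k=0,\dots,l-1$, draw $i$ with probability $p_i=\|A_i\|_F^2/\|A\|_F^2$ and set
> $$x^{k+1}=x^k-\alpha\,t_i(x^k)A_i^Tr_i(x^k),\qquad t_i(x)=\frac{\|r_i(x)\|^2}{\|A_i^Tr_i(x)\|^2}.$$
> If $r_i(x^k)=0$, set $x^{k+1}=x^k$.
>
> **Output** $x^l$.

**Lemma 3.** *Let $r_i(x)\ne0$, and let $x'$ result from a step with block $i$ at $x$. Then $1\le Bp_it_i(x)\le\kappa$, and for every $y$,*
$$\|x'-y\|^2\le\|x-y\|^2-\alpha t_i(x)\|r_i(x)\|\big((2-\alpha)\|r_i(x)\|-2\|r_i(y)\|\big). \tag{3.1}$$

*Proof.* Full row rank gives $\sigma_{\max}^{-2}(A_i)\le t_i(x)\le\sigma_{\min}^{-2}(A_i)$, which proves the first claim. For (3.1), expand the square and use $\|t_i(x)A_i^Tr_i(x)\|^2=t_i(x)\|r_i(x)\|^2$ together with
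$$\langle A_i^Tr_i(x),x-y\rangle\ge\|r_i(x)\|^2-\|r_i(x)\|\,\|r_i(y)\|.\qquad\square$$

In particular, the distance to any feasible point never increases.

**Theorem 1.** *If (1.1) is consistent, the blocks have full row rank and $0<\alpha<2$, then (1.3) holds for all $l\ge1$.*

*Proof.* Put $c=1-\alpha/2$ and $\gamma=(1+\sqrt\kappa)^2/4$, so that $\theta=c\sqrt\kappa/\gamma\le1$. Start with $v_0=1$ and $y^0=P_S(x^0)$. For $1\le k\le l$ define
$$\delta_k=\frac{\theta}{2(l-k+2)},\qquad v_k=\frac{v_{k-1}}{1-\delta_k},\qquad y^k=(1-\delta_k)y^{k-1}+\delta_kx^k.$$
Then $v_k\|x^k-y^k\|=v_{k-1}\|x^k-y^{k-1}\|$. Let
$$\rho_{i,k}=v_k\|r_i(x^k)\|,\qquad m_{i,0}=0,\qquad m_{i,k}=m_{i,k-1}+\delta_k\rho_{i,k}/c.$$
Convexity and induction give $v_k\|r_i(y^k)\|\le c\,m_{i,k}$.

Set $w_{i,k}=Bp_it_i(x^k)\in[1,\kappa]$, with $w_{i,k}=1$ if $r_i(x^k)=0$. Run one extra step, apply (3.1) with $y=y^k$, multiply by $v_k^2$ and sum. This yields
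$$\sum_{i=1}^s\sum_{k=0}^l\mathbb E\big[w_{i,k}\rho_{i,k}(\rho_{i,k}-m_{i,k})\big]\le\frac{B\,d(x^0,S)^2}{\alpha(2-\alpha)}. \tag{3.2}$$

Fix $i$ and omit it from the notation. The term with $k=0$ is nonnegative. For $w\in[1,\kappa]$ we have $(w+\sqrt\kappa)^2-4\gamma w=(w-1)(w-\kappa)\le0$, so $w\rho^2-(w+\sqrt\kappa)\rho m+\gamma m^2\ge0$. Hence, for $k\ge1$,
$$\begin{aligned}
w_k\rho_k(\rho_k-m_k)&\ge\sqrt\kappa\,\rho_km_k-\gamma m_k^2\\
&=2\gamma(l-k+2)(m_k-m_{k-1})m_k-\gamma m_k^2\\
&\ge\gamma\big[(l-k+1)m_k^2-(l-k+2)m_{k-1}^2\big].
\end{aligned}$$
These terms telescope to $\gamma m_l^2$. Since $m_l\ge\sqrt\kappa\rho_l/(4\gamma)$ and $\gamma\le\kappa$, we have $\gamma m_l^2\ge\rho_l^2/16$. Thus the left side of (3.2) is at least $v_l^2\,\mathbb E\|(Ax^l-b)^+\|^2/16$. Finally,
$$v_l^{-2}\le\exp\Big(-\theta\sum_{p=2}^{l+1}\frac1p\Big)\le2l^{-\theta}.\qquad\square$$

**Remark 1.** Replace $t_i(x)$ by the constant $1/(\beta_{\max}\|A_i\|_F^2)$. Lemma 1, applied to $f_i=\|r_i\|^2/(2\beta_{\max}\|A_i\|_F^2)$, then gives
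$$\mathbb E[\operatorname{Res}_l]\le \frac{6}{\alpha(2-\alpha)}\,l^{-(1-\alpha/2)}$$
for every $\kappa$. The same holds for $\alpha$-relaxed exact projections onto $\{x:A_ix\le b_{U_i}\}$, because half the squared distance to this set dominates $f_i$.

## 4. A worst-case example

The example has two parts. The main part passes a vector from rarely sampled constraints to frequently sampled ones. The control part uses the adaptive step to damp each constraint while it would obstruct this transfer.

### 4.1. Construction of the system

We describe a block by a list of pairs $(a,\lambda)$, with a row $a\in\mathbb R^d$ and a *label* $\lambda\in[1,\kappa]$. For $x\in\mathbb R^d$ write $u=\langle a,x\rangle^+$. Summing over the list, define the update
$$x'=x-\alpha t\sum\lambda u\,a,\qquad t=\frac{\sum\lambda u^2}{\sum\lambda^2u^2}\in[1/\kappa,1]. \tag{4.1}$$

**Lemma 4.** *Take $s$ lists, the rows of each forming a matrix of spectral norm at most 1. There is a system $Ax\le0$, in these $d$ coordinates and some additional ones, with unit rows, $s$ equally sized blocks of full row rank, and $\beta_{\max}/\beta_{\min}=\kappa$, which has the following property. Start the additional coordinates at zero. Until block $i$ is first drawn,*
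$$\|r_i\|^2=\frac{B}{s\kappa}\sum\lambda u^2, \tag{4.2}$$
*and its first draw acts on the $d$ original coordinates by (4.1).*

*Proof.* Pad the lists to equal length, adding at least one pair $(0,1)$ to each. Let $F_i$ be the matrix of list $i$. Using new columns that belong only to block $i$, form $[F_i,\ (I-F_iF_i^T)^{1/2}]$. Its rows $\tilde a$ are orthonormal. For each of them take another new coordinate vector $o$, and put into $A_i$ the two unit rows
$$\big(\sqrt\lambda\,\tilde a\pm\sqrt{1+\kappa-\lambda}\,o\big)/\sqrt{1+\kappa}.$$
The eigenvalues of $A_iA_i^T$ are $2\lambda/(1+\kappa)$ and $2(1+\kappa-\lambda)/(1+\kappa)$. Hence $\beta_{\max}/\beta_{\min}=\kappa$ and $B=2s\kappa/(1+\kappa)$.

The new coordinates of block $i$ stay zero until it is drawn. Until then,
$$\|r_i\|^2=\frac2{1+\kappa}\sum\lambda u^2,\qquad A_i^Tr_i=\frac2{1+\kappa}\sum\lambda u\,\tilde a.$$
Both claims follow. $\square$

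**Example 1.** Let $C_1$ be the absolute constant in (4.9) below, and set
$$M=(16/\alpha)^4,\qquad c=M^{-3/4},\qquad \mu=\frac{17M}{c^2\kappa},\qquad N=\big\lfloor(240C_1\mu)^{-1/2}\big\rfloor.$$
Assume that $\kappa\ge M$ and $N\ge1000$. From now on $l$ is sufficiently large, and constants in $O(\cdot)$ may depend on $\alpha$ and $\kappa$. Put
$$R=\lceil l^{100/N}\rceil,\qquad K=\lfloor\log_2(l/R^6)\rfloor,\qquad h_j=\frac{2^{K-j}\,l}{N(2^K-1)},\qquad \varepsilon=\frac{60}{\alpha R^4}.$$
Then $R^6/N\le h_K\le3R^6/N$.

*The schedule.* Cut $[0,l]$ into consecutive *stages* $(j,\nu)$ of length $h_j$, with $j\in[K]$ and $0\le\nu<N$, in lexicographic order. Round the endpoints down to integers. The stages with first index $j$ form *level* $j$.

*The main part.* The vector $w$ consists of coordinates $X_1,\dots,X_{K+1}$ and $Y_{j,p}$, where $j\in[K]$ and $p\in[N]$. The *types* of level $j$ are the linear forms
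$$P_{j,p}=\frac{NY_{j,p}-X_j}{\sqrt N},\qquad Q_{j,p}=\frac{NY_{j,p}+X_{j+1}}{\sqrt N},\qquad V_j=\sum_pY_{j,p}.$$
We write $a_q$ for the vector of type $q$, so that $\|a_q\|^2\le N+1$.

During stage $(J,\nu)$, the *position* of level $j$ is $\nu_j=N$ for $j<J$, $\nu_J=\nu$, and $\nu_j=0$ for $j>J$. We call $V_j$, the $P_{j,p}$ with $p\le\nu_j$, and the $Q_{j,p}$ with $p>\nu_j$ *on*. The other $N$ types of the level are *off*. Thus $q=P_{j,p}$ or $Q_{j,p}$ changes status once, at the end $\tau_q$ of stage $(j,p-1)$.

A type $q$ of level $j$ is assigned to a fraction $\pi_q=R^4/h_j$ of the $s$ blocks. These fractions are rational and sum to $O(R^{-2})$. The remaining blocks have the *idle* type. Choose $s$ so that every type has an integer number of blocks, at least $l^4$.

*The control part.* For $q=P_{j,p}$, let $k_q$ be the beginning of level $j-1$ (zero if $j=1$), and let $n_q=\lceil\pi_q(\tau_q-k_q)\rceil$. For $q=Q_{j,p}$, let $k_q=\tau_q$ and $n_q=l$.

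Each of these $2NK$ types has its own tree. The vertices are the words $v$ over $[s]$ of length $|v|\le k_q+n_q$, and the children of $v$ are the words $vi$. Every vertex carries two coordinates $y_v$ and $e_v$. A vertex is *common* if $|v|<k_q$ and *reserved* otherwise. A block *sees* all common vertices of all trees, and the reserved vertices of the tree of its own type.

*The lists.* Block $i$ contains the following pairs.

1. If it is idle, $(l^{-5}\zeta,1)$. If it has another type $q$, the pairs $(l^{-1}\zeta,1)$ and $(\pm\sqrt\varepsilon\,a_q,1)$. Here $\zeta$ is one more coordinate.
2. For every vertex $v$ that it sees, $(e_v/2,\ \kappa/M)$.
3. For every non-leaf vertex $v$ that it sees, $\big((y_v-c\,y_{vi}-e_{vi})/2,\ \kappa\big)$.

On one tree, the squares of these forms sum to at most
$$\tfrac14\big[((1+c)\|y\|+\|e\|)^2+\|e\|^2\big]\le\|y\|^2+\|e\|^2.$$
Also $2\varepsilon(N+1)\le1$. So Lemma 4 applies and defines the system.

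*The starting point.* Set $X_1=\zeta=1$. At every root set $e=l^{-5}$ and $y=c\,l^{-5}$. All other coordinates are zero. Since $0$ is feasible, every iterate has norm at most $\|x^0\|\le2$.

The blocks are drawn uniformly, so some block is drawn twice in $l$ steps with probability at most $l^{-2}$. Lemma 5 will show that, without repetitions, the quantities studied below depend only on the sequence of types. We therefore analyze independent types, realized by distinct blocks, and add $l^{-2}$ to the failure probability at the end.

Let $t_q$ be the value of $t$ that a new block of type $q$ would produce at the current step. A non-idle draw changes $w$ to
$$w-\alpha\varepsilon t_q\langle a_q,w\rangle a_q. \tag{4.3}$$
Hence $\|w\|\le1$ throughout. The coordinate $\zeta$ decreases and stays in $[1/2,1]$.

### 4.2. Analysis of the control part

For a given step, put $\sigma=\alpha t\kappa$, and let $g^2$ be the sum of $u^2$ over the pairs in item 1. Then $g\ge l^{-5}/2$ for idle blocks and $g\ge1/(2l)$ for the others.

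**Lemma 5.** *Each tree has exactly one vertex with $y_v>0$, called its head. A step with a new block $i$ has $\sigma\ge4$ and acts as follows.*

*(a) Every non-leaf head $v$ that is seen moves to $vi$. Its value is multiplied by $c\sigma/4\ge c$, and $e_{vi}=y_{vi}/c$.*

*(b) Every positive $e_v$ that is seen is multiplied by $1-\sigma/(4M)\le1-1/M$.*

*(c) If $\kappa\sum y_v^2\le4g^2/M$, summed over the non-leaf heads that are seen, then $c\sigma/4\ge2$.*

*Proof.* We use induction on the steps. The coordinates $y_{vi}$ and $e_{vi}$ stay zero until block $i$ is drawn, because all other rows containing them have $u=0$. So the row of item 3 has $u=y_v^+/2$, which is nonzero only at a head.

The number $1/t$ is the mean of the labels with weights $\lambda u^2$. If $\Theta$ is the fraction of the weight carried by item 3, then
$$\frac1{t\kappa}\le\frac1M+\Theta. \tag{4.4}$$
A non-leaf head that is seen contributes the weight $\kappa y_v^2/4$ in item 3. Since $e_v=y_v/c$, it also contributes $\kappa y_v^2/(4Mc^2)$ in item 2. Therefore $\Theta\le Mc^2=M^{-1/2}$, and $\sigma\ge\alpha\sqrt M/2\ge4$.

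At such a head, (4.1) gives
$$y_v'=(1-\sigma/4)y_v\le0,\qquad y_{vi}'=c\sigma y_v/4,\qquad e_{vi}'=\sigma y_v/4.$$
This proves (a) and continues the induction. Part (b) is read off from (4.1). In (c) we have $\Theta\le1/M$, so (4.4) gives $c\sigma/4\ge c\alpha M/8=2$. $\square$

A head on a common vertex thus descends once per step, whichever block is drawn. All such heads have the same value $\bar y_k$, where $\bar y_0=c\,l^{-5}$ and $\bar y_{k+1}=(c\sigma/4)\bar y_k$. The head of tree $q$ reaches the reserved part exactly at time $k_q$, with value $\bar y_{k_q}$.

Let $Z_k$ be the sum of $(y_v^+)^2+(e_v^+)^2$ over all common vertices at time $k$. Let $\mathcal G_k$ be the event that

- $\bar y_{k'}\ge l^{-10}$ and $Z_{k'}\le l^{-5}$ for all $k'\le k$, and
- for every non-idle type $q$ and every interval of steps $I\subset[0,k)$ with $\pi_q|I|\ge R$, the number of draws of $q$ in $I$ is within $(\pi_q|I|)^{2/3}$ of $\pi_q|I|$.

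**Lemma 6.** $\mathbb P(\mathcal G_l)=1-O(l^{-3})$.

*Proof.* The counting condition follows from Lemma 2 and a union bound, since $R$ is at least a fixed positive power of $l$.

By Lemma 5(c), an idle step at least doubles $\bar y_k$ if $\bar y_k\le l^{-6}$. Every step multiplies it by at least $c$. Non-idle steps have probability $O(R^{-2})$, so
$$\mathbb E_k[1/\bar y_{k+1}]\le\big(\tfrac12+O(R^{-2})\big)/\bar y_k+l^6/c.$$
Hence $\mathbb E[1/\bar y_k]=O(l^6)$.

Next consider an idle step with displacement $\Delta x$. Let $\tilde x$ consist of the positive parts of the coordinates on common vertices, extended by zero. Let $W=\sum\lambda u^2$ over items 2 and 3. Then
$$\langle\tilde x,\Delta x\rangle=-\alpha tW,\qquad\|\Delta x\|^2\le\alpha^2t(W+g^2),\qquad tW\ge Z_k/(4M).$$
Consequently
$$Z_{k+1}\le\|\tilde x+\Delta x\|^2\le\Big(1-\frac{\alpha(2-\alpha)}{4M}\Big)Z_k+4l^{-10}.$$
Any other step has $Z_{k+1}\le\kappa^2Z_k$, by Lemma 5 and $\sigma\le2\kappa$. As these steps have probability $O(R^{-2})$, we obtain $\mathbb E Z_k=O(Kl^{-10})$. Markov's inequality and a union bound over $k$ finish the proof. $\square$

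For $q=P_{j,p}$ or $Q_{j,p}$, call a step *exceptional* if it lies within $h_j/R$ of $k_q$ or $\tau_q$. The types $V_j$ have no exceptional steps. The next lemma says that the adaptive steps follow the schedule.

**Lemma 7.** *Suppose that $\mathcal G_k$ holds and step $k$ is not exceptional for $q$.*

*(a) If $q$ is on, then $t_q\ge1/2$.*

*(b) If $q$ is off, $k\ge k_q$ and $|\langle a_q,w^k\rangle|\ge1/R$, then $t_q\le\mu$.*

*Proof.* Let $j$ be the level of $q$. The head of its tree becomes a leaf after $n_q$ draws of $q$ from time $k_q$ on. For $q=Q_{j,p}$ this does not occur before time $l$.

For $q=P_{j,p}$ we have $n_q=O(R^4)$. The relevant counting errors are $O(R^{8/3})$, whereas $h_j/(2R)$ steps contain $R^3/2$ draws on average. So the head is not a leaf in case (b). In case (a), it became a leaf by time $\tau_q+h_j/(2R)$.

(a) The type $V_j$ has no tree. If $Q_{j,p}$ is on, its reserved coordinates are still zero. For $P_{j,p}$, at least $R^3/4$ draws have occurred since the head became a leaf. By Lemma 5(b), the positive parts of its reserved $e_v$ then have norm at most $2(1-1/M)^{R^3/4}$.

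In each case, items 2 and 3 contribute $O(l^{-5})\le g^2$ to $\sum\lambda^2u^2$. Thus $t_q\ge1/2$.

(b) Let $y$ be the value of the reserved head. By Lemma 5(a), (c) and the bound on $Z$, each draw of $q$ in $[k_q,k)$ replaces it by
$$y'\ge\min\big\{2y,\ cg/\sqrt{\kappa M}\big\}. \tag{4.5}$$
In particular, $y$ stays at least $l^{-10}$.

Consider the last $\lceil h_j/R^2\rceil$ steps before $k$. They contain at least $R^2/2$ draws of $q$, and $O(R^2)$ draws of types of levels $j-1$, $j$ and $j+1$. Only those types change $\langle a_q,w\rangle$, each by $O(R^{-4})$ per draw. So throughout these steps $|\langle a_q,w\rangle|\ge|\langle a_q,w^k\rangle|/2$.

For type $q$ we have $g^2=l^{-2}\zeta^2+\varepsilon\langle a_q,w\rangle^2$, and $\zeta$ decreases. Hence $g\ge g_k/2$ during these steps, where $g_k$ is its value at time $k$. Iterating (4.5) gives $y\ge cg_k/(2\sqrt{\kappa M})$ at time $k$. The labels in items 2 and 3 are at least $\kappa/M$, so
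$$t_q\le\frac M\kappa+\frac{4g_k^2}{\kappa^2y^2}\le\frac M\kappa+\frac{16M}{c^2\kappa}\le\mu.\qquad\square$$

### 4.3. Analysis of the main part

For $0\le\nu\le N$ put $\vartheta=\nu/N$. Let $\psi_{j,\nu}$ be the vector with
$$X_j=1-\vartheta,\qquad X_{j+1}=\vartheta,\qquad Y_{j,p}=\begin{cases}(1-\vartheta)/N,&p\le\nu,\\-\vartheta/N,&p>\nu,\end{cases}$$
and all other coordinates zero. Let $E_{j,\nu}$ be its orthogonal complement in the space of the coordinates $X_j$, $X_{j+1}$, $Y_{j,1},\dots,Y_{j,N}$.

**Lemma 8.** *Let level $j$ be in position $\nu$.*

*(a) Its on types have $a_q\in E_{j,\nu}$, and its off types have $|\langle a_q,\psi_{j,\nu}\rangle|=N^{-1/2}$.*

*(b) We have $\|\psi_{j,\nu}\|^2\ge1/2$ and, for $\nu<N$, $\|\psi_{j,\nu+1}-\psi_{j,\nu}\|^2\le3/N^2$.*

*(c) The projection $z$ of $w$ onto $E_{j,\nu}$ satisfies $\|z\|^2\le5D$, where $D=\sum\langle a_q,w\rangle^2$ over the on types of the level.*

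*Proof.* Parts (a) and (b) follow by substitution. The squared difference in (b) equals $2/N^2+(N-1)/N^3$.

For (c), put $d_p=Y_{j,p}-X_j/N$ for $p\le\nu$ and $d_p=Y_{j,p}+X_{j+1}/N$ for $p>\nu$. Let $\delta=\vartheta X_j-(1-\vartheta)X_{j+1}$. Then
$$D=N\|d\|^2+\Big(\delta+\sum_pd_p\Big)^2,$$
so $\delta^2\le2D$. On the coordinates in question, $w-(X_j+X_{j+1})\psi_{j,\nu}$ has the entries $\delta$, $-\delta$ and $d_p+\delta/N$. Hence
$$\|z\|^2\le2\delta^2+2\|d\|^2+2\delta^2/N\le5D.\qquad\square$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\alpha<2$, $\kappa\ge C\alpha^{-10}$ and $l\ge l_0(\alpha,\kappa)$. Then there are a system $Ax\le0$ with unit rows, a partition into equally sized blocks of full row rank with $\beta_{\max}/\beta_{\min}=\kappa$, and a starting point for which the RMR method satisfies*
$$\mathbb P\Big(\operatorname{Res}_l\ge l^{-C\alpha^{-5}/\sqrt\kappa}\Big)\ge1-\frac1l.$$

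*Proof.* Take Example 1. In stage $(J,\nu)$, let $\phi=\psi_{J,\nu}/\|\psi_{J,\nu}\|$. For $j<J$, the space $E_{j,\nu_j}$ consists of the coordinates $X_j,Y_{j,\cdot}$. For $j>J$, it consists of $X_{j+1},Y_{j,\cdot}$. So there is an orthogonal decomposition
$$w=\hat w\,\phi+\sum_{j=1}^Kz_j,\qquad z_j\in E_{j,\nu_j}.$$
We follow the quadratic form
$$\Phi=\Omega\hat w^2-\sum_{j=1}^K\omega_j\|z_j\|^2.$$

Initially all weights are 1, so $\Phi=1$. During level $J$, the weights $\omega_j$ with $j<J$ stay fixed, and $\omega_J,\dots,\omega_K$ share a value $\omega$. Suppose that a stage has $h$ steps and begins with $\Omega=\omega=\Omega_0$. Before each step, multiply $\Omega$ by $(1+N^{-2})^{1/h}$ and $\omega$ by $3^{1/h}$. At the end of the stage, reset both to $(1+38/N^2)\Omega_0$ and replace $\nu$ by $\nu+1$.

The vectors $\psi_{J,N}$ and $\psi_{J+1,0}$ coincide, so passing to the next level does not change $\Phi$. At all times,
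$$\Omega\le\omega\le3\Omega,\qquad\omega_j\le\omega_{j+1}\le6\omega_j,\qquad\Omega\le e^{38K/N}\le l^{55/N}. \tag{4.6}$$

*Step 1: The end of a stage does not decrease $\Phi$.* Put $z^2=\sum_{j\ge J}\|z_j\|^2$, and mark the new decomposition with primes. By Lemma 8(b), $z'\le z+\sqrt6\,|\hat w|/N$. Hence $z'^2\le\frac32z^2+18\hat w^2/N^2$, and
$$\hat w'^2-z'^2=\hat w^2+z^2-2z'^2\ge(1-36/N^2)\hat w^2-2z^2.$$
Multiplying by $1+38/N^2$ gives at least $(1+N^{-2})\hat w^2-3z^2$, as required.

*Step 2: The change within a stage.* With the updated weights, put
$$I_0=\Omega\hat w^2/h_J,\qquad I_1=\sum_j\omega_j\|z_j\|^2/h_j.$$
Since $|h-h_J|\le1$ and $h_j\le h_J$ for $j\ge J$, updating the weights changes $\Phi$ by at least
$$I_0/(2N^2)-2I_1. \tag{4.7}$$

Let $\Delta$ be the change caused by the following draw. It is zero for an idle block. Let $G$ be the symmetric matrix of $\Phi$. For a type $q$ of level $j$, put
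$$\rho_q=\langle a_q,w\rangle,\qquad\gamma_q=\alpha\varepsilon t_q,\qquad f_q=Ga_q+\omega_ja_q.$$
By (4.6), $\langle a_q,Ga_q\rangle\ge-6(N+1)\omega_j$. Also $6(N+1)\gamma_q\le1$. So (4.3) gives
$$\Delta\ge\gamma_q\big(\omega_j\rho_q^2-2|\rho_q|\,|\langle f_q,w\rangle|\big)\ge-\gamma_q\langle f_q,w\rangle^2/\omega_j. \tag{4.8}$$

We have $f_q=0$ if $q$ is on or $j\ge J+2$. The remaining off types fall into three cases.

- If $j\in\{J,J+1\}$, then $f_q=(\Omega+\omega)\langle a_q,\phi\rangle\phi$, with $\langle a_q,\phi\rangle^2\le2/N$.
- If $j=J-1$, only the $X_J$ entry of $a_q$ contributes, and $|\langle f_q,w\rangle|\le2\omega(|\hat w|+\|z_J\|)/\sqrt N$.
- If $j\le J-2$, only the $X_{j+1}$ entry contributes, and $|\langle f_q,w\rangle|\le\omega_{j+1}\|z_{j+1}\|/\sqrt N$.

Each level has $N$ off types. By (4.6) and $h_j=2h_{j+1}$, there is an absolute constant $C_1$ such that
$$\sum_j\ \sum_{q\text{ off in level }j}\frac{\langle f_q,w\rangle^2}{h_j\omega_j}\le C_1(I_0+I_1). \tag{4.9}$$

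Now $\pi_q\gamma_q=60t_q/h_j$. Write $\Delta^-=(-\Delta)^+$. On $\mathcal G_k$, Lemmas 7 and 8(c), with (4.8) and (4.9), give
$$\mathbb E_k[\Delta^+]\ge6I_1-\eta_k,\qquad\mathbb E_k[\Delta^-]\le60C_1\mu(I_0+I_1)+\eta_k. \tag{4.10}$$
Here $\eta_k$ is a deterministic bound for the terms that Lemma 7 does not cover.

To estimate it, note that $f_q\ne0$ implies $k\ge k_q$. A type of level $j$ therefore leaves only two kinds of terms.

- It has $O(h_j/R)$ exceptional steps, each costing $O(l^{55/N}/h_j)$.
- It may be off with $|\rho_q|<1/R$ on the $l-k_q=O(h_j)$ steps from $k_q$ on. By the first inequality in (4.8), each costs $O(l^{55/N}/(Rh_j))$.

Summing over the types gives
$$\sum_k\eta_k=O(Kl^{55/N}/R)=o(1).$$

*Step 3: The form stays positive.* By the choice of $N$, we have $120C_1\mu\le1/(2N^2)$. So on $\mathcal G_k$, by (4.10), the sum of (4.7) and $\frac12\mathbb E_k[\Delta^+]-2\mathbb E_k[\Delta^-]$ is at least $-3\eta_k$.

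Moreover, $R|\Delta|=O(l^{55/N}R^{-3})\le1$, and hence
$$e^{-R\Delta}\le1-R\Delta^+/2+2R\Delta^-.$$
Let $\Phi_k$ be the value of the form after $k$ steps, including any reset. Using Step 1 and $\mathcal G_{k+1}\subset\mathcal G_k$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal G_{k+1}}e^{-R\Phi_{k+1}}\big]\le e^{3R\eta_k}\,\mathbb E\big[\mathbf 1_{\mathcal G_k}e^{-R\Phi_k}\big].$$
Since $\Phi_0=1$, Markov's inequality gives $\mathbb P(\mathcal G_l\cap\{\Phi_l<1/2\})\le e^{-R/4}$. By Lemma 6, with probability at least $1-1/l$ no block is repeated and $\Phi_l\ge1/2$.

*Step 4: The final residual.* After the last reset, $\hat w=X_{K+1}$. On the event just described, (4.6) gives $X_{K+1}^2\ge l^{-55/N}/2$. Lemma 8(c), applied with $j=K$ and $\nu=0$, gives $X_{K+1}^2\le5\sum\rho_q^2$, summed over the types of level $K$.

At least half of the blocks of each type have never been drawn. By (4.2) and $h_K=O(l^{600/N})$,
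$$\frac{\|(Ax^l)^+\|^2}{B}\ge\frac{\varepsilon}{2\kappa}\sum_{q\text{ in level }K}\pi_q\rho_q^2\ge\frac{6X_{K+1}^2}{\alpha\kappa h_K}\ge4l^{-700/N}.$$
As $d(x^0,S)\le2$, we get $\operatorname{Res}_l\ge l^{-700/N}$.

Finally, $\mu=17(16/\alpha)^{10}/\kappa$. For a large enough absolute constant $C$, the assumption $\kappa\ge C\alpha^{-10}$ gives $\kappa\ge M$, $N\ge1000$ and $700/N\le C\alpha^{-5}/\sqrt\kappa$. $\square$

**Remark 2.** Repeating every block equally often changes neither $\kappa$ nor the distribution of $\operatorname{Res}_l$. So Theorem 2 also holds in the regime $m\gg n$ considered in [3].

**Remark 3.** Theorem 2 concerns the iterate at a prescribed index, which is what Algorithm 1 returns. Summing (3.1) with $y=P_S(x^0)$ gives
$$\frac1l\sum_{k<l}\mathbb E[\operatorname{Res}_k]\le\frac1{\alpha(2-\alpha)l}.$$
By convexity, the average of these iterates obeys the same bound. In Example 1 the residual is thus small on average over the run and large at its end.

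## 5. Conclusions

For a fixed stepsize and blocks of full row rank, the best exponent in a Hoffman-free bound on the last residual of the RMR method has order $\kappa^{-1/2}$ as $\kappa\to\infty$. For each large $\kappa$, guaranteeing $\mathbb E[\operatorname{Res}_l]\le\epsilon$ on all such systems from some index on takes $(1/\epsilon)^{\Theta(\sqrt\kappa)}$ steps as $\epsilon\to0$. With $\alpha=1$, constant steps and exact block projections need only $O(\epsilon^{-2})$ steps, whatever $\kappa$ is.

The constant in Theorem 2 is large, and we have not determined the exact exponent or its dependence on $\alpha$. The lower bound also leaves open the cases of bounded block size, linear equations, and the generalized method of [3] with $\xi\ne0$.

## References

1. T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.*, **15** (2009), 262–278.
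2. D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: Convergence rates and conditioning, *Math. Oper. Res.*, **35** (2010), 641–654.
3. H. Song, W. Bao, L. Xing, W. Li, On randomized multiple row-action methods for linear feasibility problems, *Netw. Heterog. Media*, **19** (2024), 1448–1469.
4. B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.*, **9** (1969), 14–29.
5. A. Attia, M. Schliserman, U. Sherman, T. Koren, Fast last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2507.11274, 2025.
6. M. Dereziński, X. Dong, Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size, arXiv:2604.09909, 2026.
7. M. Schliserman, T. Koren, Near-optimal last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2610.25469, 2026.
8. M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134, 2023.
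9. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
10. E. Kopecká, V. Müller, A product of three projections, *Studia Math.*, **223** (2014), 175–186.
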